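# Stocking and Assortment Customization When Unsold Units Keep Their Space: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

We study inventory stocking and assortment customization over many selling horizons that share one warehouse. The firm restocks at the start of each horizon, and demand is nonstationary. An unsold unit cannot be discarded and holds its slot for a shelf life of $L$ horizons. With $L=1$, the problem separates into copies of the model of Bai, El Housni, Rusmevichientong and Topaloglu, which admits constant-factor approximations under the multinomial logit model. We determine how the approximability under this choice model depends on $L$. We give a randomized polynomial-time policy that earns an $\Omega(L^{-1/3})$ fraction of the optimal expected revenue. With $L$ part of the input, no such policy guarantees an $\Omega(L^{-1/3+\epsilon})$ fraction for any $\epsilon>0$ unless $NP=RP$, even when all revenues are equal. The difficulty disappears in a large warehouse. With $n$ products and $K\ge 4n$ slots, under any substitutable choice model with a tractable single-customer assortment problem, we obtain a $1-\frac52\sqrt{n/K}$ fraction for every shelf life and every number of horizons.

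## 1. Introduction

An urban warehouse is restocked week after week, and what fails to sell in one week is still there the next. Bai et al. (2025) model one such week. The firm fills a warehouse with $K$ units and then customizes the assortment shown to each arriving customer. The authors observe in their Section 2 that successive selling horizons can be treated separately, because their objective has no procurement costs. This is correct if leftovers can be cleared out, or if all horizons are identical. When demand shifts and leftovers stay, an unsold unit has a cost that a single horizon does not reveal: it blocks a slot.

We ask what this does to the approximability of the problem. Suppose that a unit leaves only when it is sold or after $L$ horizons. Stocking in every $L$-th horizon, with a random offset, turns a constant-factor algorithm for one horizon into an $\Omega(1/L)$-approximation. Can a constant factor be retained, and if not, what is the right dependence on $L$?

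**Technical Contributions:** Under the multinomial logit model, the answer is the cube root of $L$.

*Performance Guarantee.* We give a randomized polynomial-time policy that earns at least $1/(4000\,L^{1/3})$ of the optimal expected revenue. The revenues, preference weights, arrival probabilities and number of horizons are arbitrary, and the storage constraint holds on every sample path.

*Matching Hardness.* When $L$ is part of the input, the exponent $\frac13$ cannot be improved unless $NP=RP$. Thus, the constant-factor guarantees for one horizon do not survive carryover. The reason is that the sets of products that can be sold out almost surely may encode the independent sets of a graph.

*Large Storage Capacity.* Under a general substitutable choice model with a tractable assortment problem and $K\ge4n$, we lose at most a $\frac52\sqrt{n/K}$ fraction, even against a firm that can discard units freely. Leftovers do not accumulate, no matter how many horizons there are.

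*Origin of the Exponent.* Suppose that we stock a fraction $\theta$ of the units recommended by a linear program. Competition from other units deprives a unit of a sale with probability of order $\theta$. If one such event strands the unit, then $L$ horizons block about $\theta^2LK$ slots, which limits us to $\theta\approx L^{-1/2}$. We design a policy that lowers the additional probability of stranding to order $\theta^2$. Only $\theta^3LK$ slots are then blocked, so we can take $\theta\approx L^{-1/3}$. The obstacle is that stranding is a rare event, and conditional on it, the competing units may be much more likely to be present. Our main technical result bounds the joint survival probability of every set of units by a product.

*Positioning Our Work.* To our knowledge, these are the first guarantees for this problem with carryover. The cube-root result concerns the order of growth. We have not optimized the constant, and our guarantee overtakes the $\Omega(1/L)$ baseline only when $L$ is in the tens of thousands.

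**Related Literature:** For one horizon under the multinomial logit model, Bai et al. (2025) obtain a guarantee of $\frac14(1-\frac1e)$, which Sun et al. (2024) improve to $\frac12(1-\frac1e)-\epsilon$. Under general choice models, Bai et al. (2025) obtain $1-O((n/K)^{1/3})$, and Feldman et al. (2026) reduce the problem, at a constant loss, to the single-customer problem of El Housni and Topaloglu (2023). None of these papers has replenishment.

Liang et al. (2023) study repeated stocking, but salvage the leftovers after each cycle. Kang et al. (2025) study online allocation with exogenous replenishment. Ignall and Veinott (1969) give conditions under which myopic ordering is optimal for products that share a capacity.

We use several known ideas. The first constraint in our linear program is the online constraint of Torrico and Toriello (2022) and Papadimitriou et al. (2021). Independent activation and inductive product bounds appear in Braverman et al. (2022), and discarding resources to control correlation appears in Braverman et al. (2025). We select units by sampling with alterations, as in Bansal et al. (2012). Our hard instance starts from an example in Braverman et al. (2022), in which each resource has a private customer and all resources share a final customer. Our large-storage policy combines the uniform buffer and the sampled assortments of Bai et al. (2025) with the martingale bound of Kingman (1964).

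**Organization:** Section 2 formulates the problem, and Section 3 gives an upper bound and our main results. Sections 4, 5 and 6 construct the policy for the multinomial logit model. Section 7 proves hardness, Section 8 treats large storage capacity, and Section 9 concludes.

## 2. Problem Formulation

There are $n$ products, $m$ customer types and $T$ time periods. Product $i$ has revenue $r_i\ge0$. Independently across periods, a customer of type $j$ arrives at period $t$ with probability $\lambda_{jt}$, where $\sum_j\lambda_{jt}\le1$. We observe the type and offer a set $S$ of products in stock. The customer buys $i\in S$ with probability $\phi_{ij}(S)$.

We assume substitutability, meaning that $\phi_{ij}(S')\ge\phi_{ij}(S)$ for $i\in S'\subseteq S$. Under the multinomial logit model, $\phi_{ij}(S)=v_{ij}/(1+v_j(S))$, where $v_{ij}\geq 0$ and $v_j(S)=\sum_{l\in S}v_{lj}$.

The periods are divided into $H$ selling horizons. Horizon $h$ consists of periods $t_h,\ldots,t_{h+1}-1$, with $t_1=1$ and $t_{H+1}=T+1$. The warehouse starts empty. At the start of each horizon, we may add any units, provided that the warehouse then holds at most $K$ units. The shelf life is an integer $L\in\{1,\ldots,H\}$. A unit added in horizon $h$ leaves when it is sold, or otherwise at the end of horizon $h+L-1$. It cannot be removed in any other way.

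A policy makes the stocking and assortment decisions and picks the unit to hand over at each sale. It may randomize and use the entire history. We write $\mathsf{opt}$ for the largest total expected revenue. A policy runs in polynomial time if it computes each decision in time polynomial in the size of the instance.

If all horizons are identical, then we can always restore the optimal single-horizon stock, so the horizons separate. Otherwise, optimizing one horizon at a time can be arbitrarily bad. For example, take $K=1$, $H=L=2$ and unit revenues. Suppose that the only product demanded in the first horizon sells with probability $\epsilon$, and a different product sells with probability $\frac12$ in the second. Stocking the first product earns $\frac32\epsilon$, whereas waiting earns $\frac12$.

## 3. Linear Programming Bound and Main Results

Consider the multinomial logit model. We give each unit an identity $u=(i_u,h_u,\nu)$, meaning the $\nu$-th unit of product $i_u$ added in horizon $h_u$. We may hand over identical units in order of $\nu$, so only units with $\nu\le T$ can be sold, and we ignore the others.

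The *window* of $u$ consists of the periods in horizons $h_u,\ldots,h_u+L-1$. Let $\mathcal U_h=\{u:h-L<h_u\le h\}$ be the units whose windows cover horizon $h$. Set $r_u=r_{i_u}$ and $p_{uj}=\phi_{i_uj}(\{i_u\})<1$.

We use variables $x_u\in[0,1]$ and $z_{ujt}\ge0$, with $z_{ujt}=0$ outside the window of $u$. Writing $q_{ut}=x_u-\sum_{\tau<t}\sum_j\lambda_{j\tau}\,p_{uj}\,z_{uj\tau}$, consider the polynomial-size linear program

$$
\begin{aligned}
\mathsf{lp}=\max\ & \sum_u r_u\,(x_u-q_{u,T+1})\\
\text{s.t.}\ & z_{ujt}\le q_{ut}\quad\forall\,u,j,t,\qquad \sum_{u:\,i_u=i}z_{ujt}\le1\quad\forall\,i,j,t,\\
& \sum_u p_{uj}\,z_{ujt}\le1\quad\forall\,j,t,\qquad \sum_{u\in\mathcal U_h}q_{u,t_h}\le K\quad\forall\,h.
\end{aligned}\tag{1}
$$

**Lemma 3.1 (Upper Bound)** *We have $\mathsf{lp}\ge\mathsf{opt}$.*

*Proof:* Fix a policy and let $x_u$ be the probability that it adds $u$. Let $p_{uj}z_{ujt}$ be the probability that it sells $u$ at period $t$, given that type $j$ arrives then, with $z_{ujt}=0$ if $\lambda_{jt}p_{uj}=0$. For $t$ in the window of $u$, $q_{ut}$ is then the probability that $u$ is in stock.

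The arriving type is independent of the current stock, and type $j$ buys product $i_u$ with probability at most $p_{uj}$ from any assortment. These facts give the first two constraints. The third holds because a customer buys at most one unit, and the fourth is the storage constraint in expectation. The objective equals the expected revenue of the policy. ■

**Outline and Main Results:** We prove part (a) of the next theorem in Sections 4 to 6, part (b) in Section 7 and part (c) in Section 8.

**Theorem 3.2 (Approximability with Carryover)**

(a) *Under the multinomial logit model, there is a randomized polynomial-time policy with expected revenue at least $\mathsf{lp}/(4000\,L^{1/3})$, and hence at least $\mathsf{opt}/(4000\,L^{1/3})$.*

(b) *Fix $\epsilon>0$ and let $L$ be part of the input. Unless $NP=RP$, no randomized polynomial-time policy earns $\Omega(L^{-1/3+\epsilon})\,\mathsf{opt}$ on all multinomial logit instances, even those with $L=H$ and equal revenues.*

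(c) *Under a substitutable choice model, suppose that $K\ge4n$ and that we can maximize the expected revenue from one customer of any type in polynomial time for arbitrary product revenues. Then there is a randomized polynomial-time policy with expected revenue at least $(1-\frac52\sqrt{n/K})\,\mathsf{opt}$, for all $H$ and $L$.*

## 4. Stocking Decisions under the Multinomial Logit Model

Fix an optimal solution to (1) and drop the units with $x_u=0$. Define

$$
\rho_{ut}=\frac{q_{ut}}{x_u},\qquad a_{ujt}=\frac{z_{ujt}}{q_{ut}},\qquad \beta_{ut}=\sum_j\lambda_{jt}\,p_{uj}\,a_{ujt},\qquad \sigma_u=1-\rho_{u,T+1}.
$$

We have $\rho_{u1}=1$ and $\rho_{u,t+1}=\rho_{ut}(1-\beta_{ut})>0$, so these quantities are well defined. They describe how unit $u$ would fare alone if we offered it to type $j$ at period $t$ with probability $a_{ujt}$. It would remain unsold until period $t$ with probability $\rho_{ut}$, and it would eventually sell with probability $\sigma_u$. We have $\mathsf{lp}=\sum_ur_ux_u\sigma_u$, so we also drop the units with $\sigma_u=0$.

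We measure the interference between distinct units $u$ and $k$ at period $t$ by

$$
w_{ukt}=2\,\beta_{ut}\beta_{kt}+\sum_j\lambda_{jt}\,a_{ujt}\,a_{kjt}\,\psi_{ukj},\qquad
\psi_{ukj}=\begin{cases}p_{uj}\,p_{kj}&\text{if } i_u\ne i_k,\\ p_{uj}&\text{if } i_u=i_k.\end{cases}
$$

This quantity is symmetric in $u$ and $k$. The third constraint in (1) gives $\sum_kq_{kt}\beta_{kt}\le1$. Using the second and third constraints for the two cases in $\psi_{ukj}$, we obtain

$$
\sum_{k\ne u}x_k\,\rho_{kt}\,w_{ukt}\le2\beta_{ut}+\beta_{ut}+\beta_{ut}=4\beta_{ut}.\tag{2}
$$

Fix a rational $\alpha$ with $0.45\le\alpha L^{1/3}\le0.5$, and set $\theta=\alpha/400$. We call unit $u$ *early* at period $t$ if $\rho_{ut}\ge\alpha$, and *late* otherwise.

**Unit Selection:**

- **(Sampling)** Put each unit $u$ into a set $Q$ independently with probability $\theta x_u$.
- **(Alteration)** For each $u$, compute $\ell_{ut}=\sum_{k\in Q\setminus\{u\}}\rho_{kt}\,w_{ukt}$ and
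$$
\Phi_u=\sum_{t:\,u\text{ early}}\frac{\ell_{ut}}{\rho_{ut}}+\frac1{\alpha^2}\sum_{t:\,u\text{ late}}\rho_{ut}\,\ell_{ut}.
$$
Keep the units in $R=\{u\in Q:\Phi_u\le\sigma_u/10\}$.

We call $u\in R$ an *owner* of period $t$ if $u$ is early at $t$ and $\beta_{ut}>\frac12$.

**Lemma 4.1 (Selected Units)** *We have $\mathbb P\{u\in R\}\ge\frac12\theta x_u$ for every $u$. Each period has at most one owner.*

*Proof:* By (2), $\mathbb E\{\ell_{ut}\}\le4\theta\beta_{ut}$. Thus, $\mathbb E\{\Phi_u\}\le4\theta M_u$, where

$$
M_u=\sum_{t:\,u\text{ early}}\frac{\beta_{ut}}{\rho_{ut}}+\frac1{\alpha^2}\sum_{t:\,u\text{ late}}\rho_{ut}\beta_{ut}.
$$

We claim that $M_u\le5\sigma_u/\alpha$. We use $\beta_{ut}/\rho_{ut}\le1/\rho_{u,t+1}-1/\rho_{ut}$ and $\rho_{ut}\beta_{ut}=\rho_{ut}-\rho_{u,t+1}$.

If $\rho_{u,T+1}\ge\alpha$, then $u$ is never late, and telescoping gives $M_u\le\sigma_u/\rho_{u,T+1}\le\sigma_u/\alpha$. Otherwise, $\sigma_u>1-\alpha$. The last early period contributes at most $1/\alpha$, the preceding periods at most $1/\alpha-1$, and the late periods at most $1/\alpha$. Since $\alpha\le\frac12$, we get $M_u\le(3-\alpha)/\alpha\le5(1-\alpha)/\alpha$, and the claim follows.

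Therefore, $\mathbb E\{\Phi_u\}\le\sigma_u/20$. Since $\Phi_u$ is independent of the event $u\in Q$, Markov's inequality proves the first statement. If distinct units $u$ and $k$ both own period $t$, with $\rho_{kt}\ge\rho_{ut}$, then $\Phi_u\ge\ell_{ut}/\rho_{ut}\ge w_{ukt}>\frac12$. This contradicts $u\in R$. ■

## 5. Assortment Customization Policy

We first define a *planning system*, which stocks all units in $R$ and ignores the storage constraint. Throughout this section, we condition on $Q$.

The planning system maintains a set $X_t$ of *live* units, starting from $X_1=R$. A unit stops being live when it is sold or *retired*. A retired unit is never offered again, but it still occupies space. Outside its window, a unit has $a_{ujt}=\beta_{ut}=w_{ukt}=0$ and plays no role. For $u\in X_t$, let $d_{ut}=\sum_{k\in X_t\setminus\{u\}}w_{ukt}$.

**Planning System at Period $t$:**

- **(Offer)** If the period has a live owner, then only the owner is eligible. Otherwise, all live units are eligible. If type $j$ arrives, then activate each eligible unit $u$ independently with probability $a_{ujt}$. Offer the products that have an active unit, and designate one active unit of each. If the customer chooses a product, then its designated unit is sold.
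- **(Retirement)** Each late unit $u\in X_t$ that was not sold stays live, independently, with probability
$$
\kappa_{ut}=\frac{1-\beta_{ut}}{(1-\beta_{ut}+d_{ut})(1+2d_{ut})},
$$
and is retired otherwise.

For $u\in X_t$, let $s_{ut}$ be the probability that $u$ is sold at period $t$, given $X_t$.

**Lemma 5.1 (Sale Probabilities)** *For $u\in X_t$, we have $\beta_{ut}-d_{ut}\le s_{ut}\le\beta_{ut}$. If $u$ owns period $t$, then $s_{ut}=\beta_{ut}$.*

*Proof:* The upper bound follows from substitutability, and the statement for the owner is immediate. If another live unit $o$ owns the period, then $d_{ut}\ge2\beta_{ut}\beta_{ot}\ge\beta_{ut}$, so the lower bound is trivial.

Suppose that there is no live owner. For $i\in S$, the multinomial logit model satisfies

$$
\phi_{ij}(S)\ge\frac{\phi_{ij}(\{i\})}{1+v_j(S\setminus\{i\})}\ge\phi_{ij}(\{i\})\Big(1-\sum_{l\in S\setminus\{i\}}\phi_{lj}(\{l\})\Big).
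$$

Thus, given type $j$ and a set $A\ni u$ of active units, $u$ is sold with probability at least $p_{uj}-\sum_{k\in A\setminus\{u\}}\psi_{ukj}$. This expression is nonpositive if $A$ contains another unit of the same product. Taking expectations over $j$ and $A$ gives the lower bound. ■

The next theorem shows that live units do not cluster. For $u\in R$, define

$$
\pi_{ut}=\rho_{ut}\exp\Big(4\sum_{\tau<t:\ u\text{ early at }\tau}\ell_{u\tau}/\rho_{u\tau}\Big).
$$

Since $\Phi_u\le\sigma_u/10$ and $e^{0.4y}\le1+y/2$ for $y\in[0,1]$, we have

$$
\pi_{ut}\le(1+\tfrac12\sigma_u)\,\rho_{ut}\le\tfrac32\rho_{ut}.\tag{3}
$$

**Theorem 5.2 (Joint Survival)** *For every $U\subseteq R$ and $t\le T+1$, we have $\mathbb P\{U\subseteq X_t\}\le\prod_{u\in U}\pi_{ut}$.*

*Proof:* We use induction over $t$, simultaneously for all $U$. The result holds for $t=1$, since $\pi_{u1}=1$. Assume that it holds at period $t$, and drop this index from all quantities other than $X_t$.

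Split $U$ into its early units $E$ and its late units $F$, and condition on $X_t\supseteq U$. Define

$$
I=\sum_{u\in E}\sum_{k\in E\setminus\{u\}}w_{uk},\qquad G=\sum_{u\in E}\sum_{k\in X_t\setminus U}w_{uk},\qquad D=\sum_{u\in E}d_u.
$$

Note that $I$ does not depend on $X_t$.

*Early units.* We claim that

$$
1-\sum_{u\in E}s_u\le4^I\,(1+2D)\prod_{u\in E}(1-\beta_u).\tag{4}
$$

Let $E'$ be $E$ without the owner. Set $b=\sum_{u\in E'}\beta_u$ and $P=\prod_{u\in E'}(1-\beta_u)$. Each unit in $E'$ has $\beta_u\le\frac12$, and $1-y\ge4^{-y}$ on $[0,\frac12]$, so $P\ge4^{-b}$.

If $E$ contains the owner $o$, then the left side of (4) is $1-\beta_o$. Also, $I\ge\sum_{u\in E'}w_{uo}\ge b$, so $4^IP\ge1$ and (4) holds.

Otherwise, $E=E'$ and

$$
I\ge2b^2-2\sum_{u\in E}\beta_u^2\ge2b^2-b\ge b-\tfrac12,
$$

so $4^b\le2\cdot4^I$. By Lemma 5.1, the left side of (4) is at most $1-b+D\le P+D\le P(1+4^bD)$, which proves (4).

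*Late units.* By the symmetry of $w$, we have $D\le I+G+\sum_{k\in F}d_k$. Hence,

$$
1+2D\le e^{2I}\,(1+2G)\prod_{k\in F}(1+2d_k).\tag{5}
$$

At most one unit is sold in a period. Using Lemma 5.1 and the definition of $\kappa_k$, we get

$$
\begin{aligned}
\mathbb P\{U\subseteq X_{t+1}\mid X_t\}&=\Big(1-\sum_{u\in U}s_u\Big)\prod_{k\in F}\kappa_k\le\Big(1-\sum_{u\in E}s_u\Big)\prod_{k\in F}(1-s_k)\,\kappa_k\\
&\le\Big(1-\sum_{u\in E}s_u\Big)\prod_{k\in F}\frac{1-\beta_k}{1+2d_k}\le e^{4I}\,(1+2G)\prod_{u\in U}(1-\beta_u).
\end{aligned}
$$

The last step uses (4), (5) and $\log4+2<4$. Retirement has removed all the terms that involve interference with the late units of $U$.

*Units outside $U$.* The remaining random term $G$ is linear in the indicators of the live units. Applying the induction assumption to $U$ and to each $U\cup\{k\}$, and using (3), we obtain

$$
\mathbb P\{U\subseteq X_{t+1}\}\le e^{4I}\Big(1+3\sum_{u\in E}\sum_{k\in R\setminus U}\rho_k\,w_{uk}\Big)\prod_{u\in U}\pi_u(1-\beta_u).
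$$

Since $\rho_k/\rho_u+\rho_u/\rho_k\ge2$ and $w$ is symmetric, we have $I\le\sum_{u\in E}\sum_{k\in E\setminus\{u\}}\rho_kw_{uk}/\rho_u$. Using also $\rho_u\le1$, the two factors in front of the product are together at most $\exp(4\sum_{u\in E}\ell_u/\rho_u)$. Therefore, the right side is at most $\prod_{u\in U}\pi_{u,t+1}$. ■

**Lemma 5.3 (Sales and Leftovers)** *In the planning system, each $u\in R$ is sold with probability at least $\frac12\sigma_u$. The probability that it is not sold before period $t$ is at most $\frac32\rho_{ut}+\alpha^2$. Given any history before its window, it is sold with probability at most $\sigma_u$.*

*Proof:* Given $X_t$, a live late unit $u$ is retired at period $t$ with probability

$$
(1-s_{ut})(1-\kappa_{ut})\le1-\beta_{ut}+d_{ut}-\frac{1-\beta_{ut}}{1+2d_{ut}}\le3d_{ut}.
$$

By Theorem 5.2 for pairs, along with (3), the probability that $u$ is ever retired is at most

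$$
3\sum_{t:\,u\text{ late}}\ \sum_{k\in R\setminus\{u\}}w_{ukt}\,\mathbb P\{u,k\in X_t\}\le\frac{27}4\sum_{t:\,u\text{ late}}\rho_{ut}\ell_{ut}\le\frac{27}4\,\alpha^2\Phi_u\le\alpha^2\sigma_u.
$$

An unsold unit is either live or retired, so the second statement follows from Theorem 5.2 and (3).

The probability that $u$ is live at the end is at most $(1-\sigma_u)(1+\frac12\sigma_u)=1-\frac12\sigma_u-\frac12\sigma_u^2$. If $u$ is never late, then it is never retired. Otherwise, $\sigma_u>\frac12$, so $\alpha^2\sigma_u\le\frac12\sigma_u^2$. In both cases, the first statement follows.

Finally, given any history, an unsold unit is sold at period $t$ with probability at most $\beta_{ut}$. It therefore remains unsold with probability at least $\prod_t(1-\beta_{ut})=1-\sigma_u$. ■

## 6. Enforcing the Storage Capacity

Our policy simulates the planning system on the actual sequence of customer types and follows it as far as the warehouse allows.

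**Stocking and Customization Policy:**

- **(Stocking)** At the start of horizon $h$, let $N_h$ be the number of units in $R\cap\mathcal U_h$ that the planning system has not sold. This count includes retired units and units with $h_u=h$. If $N_h\le K$, then *admit* all $u\in R$ with $h_u=h$ to the warehouse. Otherwise, add nothing.
- **(Customization)** When the planning system offers $S$ to type $j$, offer the set $S'\subseteq S$ of products whose designated units are in the warehouse. If the customer buys a product, then hand over its designated unit.
- **(Simulation)** Using fresh randomness, set the choice in the planning system to $i$ with probability $\phi_{ij}(S)$ for each $i\in S\setminus S'$. With the remaining probability, copy the actual outcome.

The actual outcome is copied with probability $(1+v_j(S'))/(1+v_j(S))$. Thus, the simulated choice has exactly the distribution $\phi_{\cdot j}(S)$, whatever the contents of the warehouse, and the results of Section 5 apply.

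If the planning system sells a unit that is in the warehouse, then the actual customer buys that unit too. This has two consequences. First, every unit in the warehouse is counted in $N_h$, so the storage constraint always holds. Second, an admitted unit that the planning system sells is actually sold, at the same period or earlier.

**Proof of Theorem 3.2(a):** Fix a unit $u$, let $h=h_u$, and define

$$
Y_u=\frac1K\sum_{k\in(Q\cap\mathcal U_h)\setminus\{u\}}\Big(\tfrac32\rho_{k,t_h}+\alpha^2\Big).
$$

Condition on a set $Q$ for which $u\in R$. If $u$ is not admitted, then $N_h$ counts at least $K$ other units. By Lemma 5.3 and Markov's inequality, this event has probability at most $Y_u$. The event is determined before the window of $u$ opens. By the first and last statements of Lemma 5.3, the probability that $u$ is both admitted and sold in the planning system is at least $\sigma_u(\frac12-Y_u)$.

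The last constraint in (1) gives $\sum_{k\in\mathcal U_h}x_k\rho_{k,t_h}\le K$. It also gives $\sum_{k:h_k=g}x_k\le K$ for each horizon $g$, so $\sum_{k\in\mathcal U_h}x_k\le LK$. Therefore,

$$
\mathbb E\{Y_u\}\le\theta\Big(\frac32+\alpha^2L\Big)=\frac{\frac32\alpha+\alpha^3L}{400}\le\frac1{400}.
$$

The variable $Y_u$ is independent of the event $u\in Q$. By Lemma 4.1, unit $u$ is actually sold with probability at least

$$
\sigma_u\Big(\tfrac12\,\mathbb P\{u\in R\}-\mathbb P\{u\in Q\}\,\mathbb E\{Y_u\}\Big)\ge\theta x_u\sigma_u\Big(\frac14-\frac1{400}\Big)\ge\frac{x_u\sigma_u}{4000\,L^{1/3}}.
$$

Multiplying by $r_u$ and adding over all units gives the guarantee. Every step of the policy runs in polynomial time. ■

## 7. Computational Complexity

We use the result of Zuckerman (2007), which derandomizes that of Håstad (1999). For every $\epsilon>0$, it is NP-hard to approximate the size of the largest independent set of an $N$-vertex graph within a factor of $N^{1-\epsilon}$.

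Given a graph with vertices $1,\ldots,N$, where $N\ge2$, we set $K=N$ and $H=L=N^3$. Each horizon has $N+1$ periods and its own copy of products $1,\ldots,N$, which no customer in another horizon wants. All revenues are one. A customer has preference weight $2T$ for the products that she wants and zero for the others. Within each horizon, the customers are as follows.

- At period $i\le N$, with probability $1-\frac1N$, the customer is *regular* and wants only product $i$.
- At period $i\le N$, with probability $\frac1N$, the customer *deviates* and wants every product $l\ne i$ that is not adjacent to $i$.
- At period $N+1$, the *final* customer wants every product of the horizon.

**Lemma 7.1 (Independent Sets and Revenue)** *If the largest independent set has size $\omega$, then $\frac12H\omega\le\mathsf{opt}\le H(\omega+5)$.*

*Proof:* For the lower bound, stock one unit of each product in a largest independent set $V$ in every horizon. We maintain at most one *stranded* unit, whose own period has passed. At period $i\in V$, offer product $i$ to a regular customer. If the customer deviates, then offer her the stranded unit, if there is one, and declare $i$ stranded. She wants the offered unit, because $V$ is independent. Offer nothing at periods $i\le N$ outside $V$, and offer the stranded unit, if any, to the final customer.

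We stop if an offer is ever refused. Each offer is refused with probability $1/(1+2T)$, so all offers are accepted with probability at least $\frac12$. In that event, the warehouse is empty after each horizon and the revenue is $H\omega$.

For the upper bound, fix a policy and condition on the history through the restocking in horizon $h$. Let $C_h$ be the number of units in stock of the products of horizon $h$. Let $S$ be the set of these products that are in stock, and let $e(S)$ be the number of edges within $S$. Let $B_h$ be the number of these units left at the end of the horizon. Consider the following disjoint events.

- No customer deviates. This has probability $(1-\frac1N)^N\ge\frac14$. At most $|S|+1$ units are sold, so $B_h\ge(C_h-|S|-1)^+$.
- For a given edge $\{i,l\}$ within $S$, exactly customers $i$ and $l$ deviate. This has probability at least $1/(4N^2)$. Only the final customer wants product $i$ or $l$, so $B_h\ge1$.

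Hence, $4N^2\,\mathbb E\{B_h\}\ge(C_h-|S|-1)^++e(S)$. Deleting one endpoint of each edge within $S$ leaves an independent set, so $|S|\le\omega+e(S)$. Combining these bounds gives $C_h\le\omega+1+4N^2\,\mathbb E\{B_h\}$.

The leftovers are never sold and stay until the end, so $\sum_hB_h\le K=N$ on every sample path. Taking expectations and adding over the horizons, the expected revenue is at most $H(\omega+1)+4N^3=H(\omega+5)$. ■

**Proof of Theorem 3.2(b):** We may assume that $\epsilon<\frac13$. Suppose that a randomized polynomial-time policy earns $\Omega(L^{-1/3+\epsilon})\,\mathsf{opt}$. On the instance above, which has polynomial size, its expected revenue lies between $\Omega(N^{-1+3\epsilon})\,H\omega$ and $6H\omega$.

The realized revenue lies in $[0,T]$, so polynomially many simulations estimate the expected revenue within a factor of two with high probability. We thus approximate $\omega$ within a factor of $O(N^{1-3\epsilon})$ in randomized polynomial time. It follows that $NP\subseteq BPP$, which implies $NP=RP$. ■

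The same construction shows, with no complexity assumption, that part (a) is tight up to a constant as a comparison with $\mathsf{lp}$. For the complete graph, $\mathsf{opt}\le6H$. In (1), set $x_u=\frac12$ for one unit of each product in its own horizon, and set $z_{ujt}=q_{ut}$ for its regular customer and the final customer. Each $q_{ut}$ is at most $1/N$ when the final customer arrives and at most $1/(2NT)$ afterward. This solution is therefore feasible, and $\mathsf{lp}\ge\frac14HN=\frac14HL^{1/3}$.

## 8. Large Storage Capacity under a General Choice Model

Let $\tau_{jh}$ be the expected number of arrivals of type $j$ in horizon $h$. The continuous relaxation of Bai et al. (2025) for this horizon is

$$
\mathsf{relax}_h=\max_{y\ge0}\Big\{\sum_ir_i\,\mu_{ih}\ :\ \mu_{ih}=\sum_{j,S}\phi_{ij}(S)\,y_j(S)\ \ \forall i,\quad \sum_Sy_j(S)=\tau_{jh}\ \ \forall j,\quad \sum_i\mu_{ih}\le K\Big\}.
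$$

Under any policy, at most $K$ units are sold in a horizon, so the expected numbers of offers form a feasible solution. Thus, $\mathsf{opt}\le\sum_h\mathsf{relax}_h$, and this bound holds even if units can be discarded. Separation in the dual is a single-customer assortment problem, so we can find an optimal solution in polynomial time. We fix one for each horizon.

Set $\delta=\sqrt{n/K}\le\frac12$ and $\gamma=\lceil1/(2\delta)\rceil+1$, so that $n\gamma/K\le\frac12\delta+2\delta^2\le\frac32\delta$. Let $I_{ih}$ be the inventory of product $i$ just before restocking in horizon $h$. Define its excess as $e_{ih}=(I_{ih}-\gamma)^+$, and let $W_h=\sum_ie_{ih}$.

**Large-Storage Policy:**

- **(Stocking)** Set $\xi_h=\min\{1-\delta,\ 1-(n\gamma+W_h)/K\}$. Raise the inventory of each product $i$ to $c_{ih}=\gamma+\lfloor\xi_h\mu_{ih}\rfloor$, if it is lower.
- **(Customization)** When type $j$ arrives, sample $S$ with probability $y_j(S)/\tau_{jh}$ and offer the products of $S$ that are in stock.

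**Proof of Theorem 3.2(c):** *Feasibility.* We have $\xi_1\ge0$. If $\xi_h\ge0$, then the inventory after restocking is at most $n\gamma+W_h+\xi_hK\le K$. Each product then has at least $\gamma$ units, so $n\gamma+W_{h+1}\le K$ and $\xi_{h+1}\ge0$.

*Leftovers.* For each customer, draw a hypothetical choice from the full sampled assortment. By substitutability, we can couple the actual choice so that it equals the hypothetical choice whenever the latter is a product in stock. Let $Z_{ih}$ count the hypothetical choices of product $i$ in horizon $h$. It is a sum of independent Bernoulli variables with total mean $\mu_{ih}$, and it is independent of the earlier horizons. The sales of product $i$ are at least $\min\{Z_{ih},\max\{I_{ih},c_{ih}\}\}$.

Expiration only lowers the inventory, so $e_{i,h+1}\le(e_{ih}+\Delta_{ih})^+$, where $\Delta_{ih}=(1-\delta)\mu_{ih}-Z_{ih}$. Unrolling this recursion gives $e_{ih}\le\max_{g\le h}\sum_{g'=g}^{h-1}\Delta_{ig'}$. Since $1-e^{-2\delta}\ge2\delta-2\delta^2$, we have

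$$
\mathbb E\{e^{2\delta\Delta_{ih}}\}\le\exp\big(2\delta(1-\delta)\mu_{ih}-(1-e^{-2\delta})\,\mu_{ih}\big)\le1.
$$

Thus, as $g$ decreases from $h$, the process $\exp(2\delta\sum_{g'=g}^{h-1}\Delta_{ig'})$ is a nonnegative supermartingale that starts at one. The maximal inequality yields $\mathbb P\{e_{ih}\ge y\}\le e^{-2\delta y}$ for $y\ge0$, so $\mathbb E\{W_h\}/K\le n/(2\delta K)=\frac12\delta$. Since $\xi_h\ge1-\frac32\delta-W_h/K$, we get $\mathbb E\{\xi_h\}\ge1-2\delta$.

*Revenue.* Let $a=\gamma-1\ge1/(2\delta)$. Since $c_{ih}\ge\mu_{ih}+a-(1-\xi_h)\mu_{ih}$, we have

$$
\min\{Z_{ih},c_{ih}\}\ge Z_{ih}-(Z_{ih}-\mu_{ih}-a)^+-(1-\xi_h)\,\mu_{ih}.
$$

Using $(y-a)^+\le y^2/(4a)$ and $\mathrm{Var}(Z_{ih})\le\mu_{ih}$, the middle term has expectation at most $\frac12\delta\mu_{ih}$. The expected sales of product $i$ in horizon $h$ are therefore at least $(1-\frac52\delta)\mu_{ih}$. Multiplying by $r_i$ and adding over products and horizons completes the proof. ■

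## 9. Conclusions

When unsold units keep their space, successive selling horizons interact through the warehouse, even without procurement costs. Under the multinomial logit model, the best polynomial-time guarantee decays as $L^{-1/3}$, up to a factor of $L^\epsilon$ and assuming $NP\ne RP$. When the capacity per product is large, the interaction costs little for every $L$.

We leave three questions open. First, our hard instances use customers who arrive and buy almost surely, and we do not know whether the cube root persists when every period has a small arrival probability. Second, the shelf life in these instances grows with the instance, so a better dependence on $L$ may be possible in time that is polynomial only for fixed $L$. Third, one can allow a limited number of units to be discarded in each horizon and ask how many are needed to restore a constant factor.
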